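# Enumeration of an Interval Catch Digraph Family by the Periodic Orbits of Its Proximity Map

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parameterized interval catch digraph (PICD) is built from points on a line using an expansion parameter $r$ and a centrality parameter $c$. We ask how many different digraphs this construction produces, and answer the question for points in general position in one interval, for all $r>1$ and $0<c<1$. When the order of the points and their sides of the center are recorded, the generating function is given by a product over the periodic orbits of a piecewise linear map. Every such PICD is a class cover catch digraph (the case $r=2$, $c=1/2$), and there are exactly $\binom{3n-2}{n-1}$ of the latter on $n$ vertices numbered from left to right. The number of isomorphism classes is $\mu(r,c)^{n+o(n)}$ with $16/3\le\mu\le27/4$. We find all cases of equality and a sharp gap above $16/3$. The curve $r=1/\max(c,1-c)$, on which the domination number of uniform data has a non-degenerate limit, is also a threshold for enumeration: the generating function is algebraic for almost all parameters above it and is not D-finite for almost all parameters below it.

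## 1 Introduction

In an interval catch digraph (ICD), each vertex is a point of the line equipped with an interval, and it sends arcs to the points that its interval contains. ICDs were characterized by Maehara (1984) and Prisner (1989), and several subclasses are treated in Paul and Ghosh (2017). They entered statistics through the class cover catch digraphs (CCCDs) of Priebe et al. (2001).

Ceyhan (2020) studies a two-parameter family, the PICDs, which contains the one-dimensional CCCD at $(r,c)=(2,1/2)$. He derives the distribution of the domination number and uses it to test uniformity. For uniform data, its limit is non-degenerate exactly when $r=r^*:=1/\max(c,1-c)$.

In this article we consider the support of the random digraph. *How many digraphs can occur for given $(r,c)$, and do the two parameters produce any that the CCCD does not?* We are not aware of an earlier enumeration of PICDs or CCCDs on a bounded interval.

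The closest results concern intervals of equal length. Semiorders are counted by the Catalan numbers (Wine and Freund, 1957), a fact that now belongs to the theory of arrangements with hyperplanes $x_i-x_j=s$ (Postnikov and Stanley, 2000; Bernardi, 2018). Deshpande et al. (2022) count regions for the hyperplanes $x_i=0$ and $x_i=r^kx_j$, which covers the PICDs generated by a single reference point. In these problems the underlying maps of the line commute. A PICD on a bounded interval involves dilations about both endpoints. These do not commute, and their compositions have periodic orbits, which enter the count.

We count regions by Euler characteristic, as in Zaslavsky (1975), and evaluate the result by Mayer's cluster expansion, which Bernardi (2018) used for deformations of the braid arrangement. The tree recursion that appears is the standard one for independence polynomials (Shearer, 1985; Scott and Sokal, 2005). To compare nearby parameters we use the kneading identity of Milnor and Thurston (1988).

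Section 2 contains the definitions. The exact counts are in Section 3, their growth in Section 4, and the algebraicity threshold in Section 5. Section 6 treats several intervals, and Section 7 concludes. The longer proofs are in the Supplementary Materials.

## 2 The PICD Family and Its Endpoint Map

Throughout, $r>1$, $0<c<1$ and $I=(0,1)$. Define the *endpoint map* on $I\setminus\{c\}$ by
$$Tx=\begin{cases}rx,&x<c,\\ rx+1-r,&x>c.\end{cases}$$
The proximity region of $x$ is $N(x)=(0,Tx)\cap I$ for $x<c$, and $N(x)=(Tx,1)\cap I$ for $x>c$. The PICD of points $x_1<\dots<x_n$ has an arc $(i,j)$, $i\ne j$, iff $x_j\in N(x_i)$.

Put
$$a=T(c^+)=rc+1-r,\qquad b=T(c^-)=rc,\qquad r^{**}=1/\min(c,1-c).$$
An orbit of $T$ stops if it reaches $c$ or leaves $I$. Let $\operatorname{Orb}(x)$ be the set of those points $x,Tx,T^2x,\dots$ that are defined and lie in $I$.

No orbit leaves $I$ precisely when $r\le r^*$. In that case $T$ acts on $(a,b)$, after rescaling, as a linear mod one transformation in the sense of Parry (1964). The CCCD corresponds to the doubling map.

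### 2.1 Ordered, Marked and Unlabeled PICDs

A configuration $x_1<\dots<x_n$ is *generic* if $x_i\ne c$ and $Tx_i\ne x_j$ for all $i,j$. We consider only generic configurations, which occur almost surely for samples from a continuous distribution.

The digraph on $\{1,\dots,n\}$ is called an *ordered PICD*. Together with the number of points to the left of $c$, it is called a *marked PICD*. Let $A_n$, $B_n$ and $U_n$ be the numbers of marked PICDs, ordered PICDs and isomorphism classes, respectively. Put $A(t)=\sum_{n\ge0}A_nt^n$, with $A_0=B_0=1$.

The realizations of a marked PICD solve a system of strict linear inequalities, so they form an open convex polytope. Hence we are counting exactly the digraphs that have positive probability under uniform sampling. Reflection exchanges $c$ with $1-c$ and replaces an ordered PICD by its *mirror image*, so all the counts are symmetric about $c=1/2$.

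A vertex is *dominating* if it has arcs to all the others. The domination number is 1 if there is such a vertex and 2 otherwise (Ceyhan, 2020).

**Lemma 2.1.** *Two ordered PICDs are isomorphic iff they are equal or mirror images. Consequently $B_n/2\le U_n\le B_n\le A_n\le(n+1)B_n$.*

**Proof:** Let every vertex catch itself. From left to right, the vertices form three blocks: the non-dominating vertices left of $c$ (block $\mathcal L$), the dominating vertices, and the rest (block $\mathcal R$). Out-neighborhoods are proper initial segments on $\mathcal L$ and proper final segments on $\mathcal R$. They are comparable within these blocks and incomparable across them. So, after taking a mirror image if necessary, an isomorphism preserves the blocks.

Give a vertex the key consisting of its block, its out-degree, and its in-degrees from $\mathcal L$ and from $\mathcal R$. Within each block every entry is monotone in a prescribed direction. Thus the keys determine the order up to ties. By nestedness, tied vertices have the same in- and out-neighborhoods, so permuting them is an automorphism. The two ordered digraphs are therefore equal. ∎

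### 2.2 Backward Trees

The inverse branches of $T$ on $I$ are
$$g_0(x)=x/r\quad(x<b),\qquad g_1(x)=(x+r-1)/r\quad(x>a).$$
The *backward tree* at $x$ consists of the words in $g_0,g_1$ that can be applied to $x$. Define power series $u(x)$ and $w(x)$ in $t$ by
$$u=\Phi_tu,\qquad(\Phi_tF)(x)=t\prod_{y\in T^{-1}x}\frac1{1-F(y)},\qquad w=\frac u{1-u}.\tag1$$

The iterates $u_k=\Phi_t^k0$ have nonnegative coefficients, increase coefficientwise, and satisfy $u_k\equiv u\pmod{t^{k+1}}$. The series $u_k(x)$ depends only on the backward tree up to depth $k-1$, and it increases with that tree. For a periodic orbit $\omega\subset I$, put $w_\omega=\prod_{x\in\omega}w(x)$.

Let $s$ and $v$ be the series without constant term that satisfy
$$s(1-s)=t,\qquad v(1-v)=s.$$
Thus $1/(1-s)=C(t)$ is the Catalan series. Finally, put $J=(a,b)\cap I$ and $K=J\cap(ra,\ cr^2-r+1)$.

**Lemma 2.2.**

(i) *Let $E_n$ consist of $c$ and those points $T^ka,T^kb$, $0\le k<n$, that lie in $I$. It divides $I$ into at most $4n+3$ points and open intervals. On each of these pieces the backward tree is constant up to depth $n$.*

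(ii) *Outside $J$ the backward tree is a ray, which stays outside $J$. A point of $J$ has two preimages. At least one lies in $J$, and both do iff the point lies in $K$.*

(iii) *Coefficientwise, $u\ge s$, with equality outside $J$. On $J$ we have $u\ge v$, with equality if $K=\emptyset$.*

(iv) *For $c\le1/2$, we have $K=\emptyset$ iff $cr^2-r+1\le0$.*

**Proof:** (i) Suppose a word of length less than $n$ applies on a component of $I\setminus E_n$. Its image is an interval containing neither $a$ nor $b$, so each further letter applies on all of it or on none of it.

(ii) A point $x\le a$ has the single preimage $g_0x<a$, and the case $x\ge b$ is symmetric. For $x\in J$, we have $g_0x\in J$ iff $x>ra$, and $g_1x\in J$ iff $x<cr^2-r+1$. The second bound exceeds the first by $(r-1)^2$.

(iii) Use (ii) and the equations $s=t/(1-s)$ and $v=t/((1-s)(1-v))$.

(iv) If $a\ge0$, then $b\le1$ and $K=(ra,cr^2-r+1)$, which is nonempty and has a positive right endpoint. If $a<0$, then $K=(0,\min(1,b,cr^2-r+1))$. ∎

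## 3 The Exact Number of PICDs in One Interval

### 3.1 The Generating Function for All Parameters

A set is *semilinear* if it is a finite Boolean combination of affine half-spaces. We use the Euler characteristic $\chi$ of such sets (van den Dries, 1998, Chapter 4). It is additive, multiplicative on products, invariant under semilinear bijections, and equal to $(-1)^n$ on an open convex $n$-dimensional polytope. The integral $\int\sum_i\alpha_i\mathbf 1_{X_i}\,d\chi=\sum_i\alpha_i\chi(X_i)$ satisfies Fubini's theorem along semilinear maps. Power series are integrated coefficientwise.

For a partial map $S$ and a set $V\subset\mathbb R$, let
$$\operatorname{Ind}_n(V)=\{x_1<\dots<x_n\text{ in }V:\ Sx_i\ne x_j\text{ for all }i,j\},\qquad Z(V)=\sum_{n\ge0}\chi(\operatorname{Ind}_n(V))(-t)^n.$$
If $\operatorname{Ind}_n(V)$ is a disjoint union of open convex polytopes in $\mathbb R^n$, then $[t^n]Z(V)$ is their number.

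**Proposition 3.1.** *Let $\Omega$ be a finite union of points and bounded intervals. Let $S$ be a partial map of $\Omega$ into itself, whose domain splits into finitely many points and intervals on which $S$ is affine with slope of modulus greater than 1. Define $u,w$ by (1) with $S$ in place of $T$. Then*
$$Z(\Omega)=\exp\Big(\int_\Omega\log(1-u)\,d\chi\Big)\prod_\omega(1+w_\omega),$$
*where $\omega$ runs over the periodic orbits of $S$.*

The proof is in Section S1. In applications, a map is always restricted to the points of $\Omega$ that it sends into $\Omega$.

**Theorem 3.2. (Main Result 1)** *For all $r>1$ and $0<c<1$,*
$$A(t)=\frac1{(1-u(0^+))(1-u(c))}\ \prod_{z\in\operatorname{Orb}(a)}\frac{1-u(z)}{1-u(z^+)}\ \prod_\omega(1+w_\omega),$$
*where $\omega$ runs over the periodic orbits of $T$ in $I$. One-sided limits are taken coefficientwise, and only finitely many factors affect each coefficient.*

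**Proof:** With $S=T$, the set $\operatorname{Ind}_n(I\setminus\{c\})$ consists of the generic configurations. Hence $A(t)=Z(I\setminus\{c\})$. Deleting $c$ does not change $u$ elsewhere, because $c$ is not a preimage of any point.

For a step function $f$,
$$\int_{I\setminus\{c\}}f\,d\chi=-f(0^+)-f(c)+\sum_{z\in I}\big(f(z)-f(z^+)\big).$$
Up to any fixed depth, the backward tree at $z$ is unchanged by a small move to the right, unless one of the iterated preimages involved equals $a$. So for $f=\log(1-u)$ only the points of $\operatorname{Orb}(a)$ contribute, finitely many to each coefficient. Now apply Proposition 3.1. ∎

**Example.** Suppose $c\le1/2$ and $cr^2-r+1\le0$. Then $a<0$, and $u=v$ on $J$. A periodic orbit would have to visit $(c,b)$, which is mapped out of $I$, so there is none. Hence
$$A(t)=(1-v)^{-2}=C\big(tC(t)\big)^2=1+2t+7t^2+28t^3+\cdots.$$
This range of $r$, between the values $(1\pm\sqrt{1-4c})/(2c)$, is also one of the cases in the exact distribution found by Ceyhan (2020). □

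### 3.2 The Special Case of Class Cover Catch Digraphs

When $r\ge r^{**}$, every point has two preimages. Then $u$ and $w$ do not depend on $x$, and
$$u=\frac t{(1-u)^2},\qquad w=t(1+w)^3.$$

**Theorem 3.3. (Main Result 2)** *For any $r>1$ and $0<c<1$, every ordered PICD is an ordered CCCD of some configuration. If $r\ge r^{**}$, the two families coincide, and the following hold for $n\ge1$.*

(i) $\displaystyle B_n=\binom{3n-2}{n-1}$ *and* $\displaystyle A_n=\frac1{3n+1}\binom{3n+1}n+\binom{3n-1}{n-1}$.

(ii) *The ordered PICDs with exactly $k$ dominating vertices have generating function*
$$u^k\,\frac{1-2w^2}{(1-2w)(1+w)^2}.$$
*The proportion of ordered PICDs with domination number 2 is $\dfrac{2(n-1)^2}{n(3n-2)}$.*

(iii) *Write $n=2\ell+j-1$ with $j\in\{1,2\}$. Then*
$$U_n=\frac12\left[\binom{3n-2}{n-1}+\frac j{3\ell+j}\binom{3\ell+j}\ell+\binom{3\ell+j-2}{\ell-1}\right]\sim\frac{(27/4)^n}{6\sqrt{3\pi n}}.$$

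The proof is in Section S2. The first values are as follows.

| $n$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| marked, $A_n$ | 2 | 8 | 40 | 220 | 1274 | 7616 |
| ordered, $B_n$ | 1 | 4 | 21 | 120 | 715 | 4368 |
| ordered, with domination number 2 | 0 | 1 | 8 | 54 | 352 | 2275 |
| unlabeled, $U_n$ | 1 | 3 | 12 | 64 | 364 | 2204 |

Nestedness of the neighborhoods does not characterize these digraphs. It allows 121 patterns on four vertices, but one of them requires $T$ to map $[x_1,x_2]$ into $[x_3,x_4]$ and back again, which an expanding map cannot do.

A PICD with domination number 2 has a unique marking. So the proportion with domination number 2 tends to $2/3$ among ordered CCCDs and to $4/9$ among marked ones. The second value equals the limiting probability found by Priebe et al. (2001), although their digraphs are weighted by volume and ours are weighted equally.

## 4 The Asymptotic Number of PICDs

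For real $t\ge0$, let $u(x;t)\in[0,\infty]$ be the sum of the series $u(x)$. Put
$$\rho=\sup\{t\ge0:\ u(x;t)\le1\text{ for all }x\in I\},\qquad\mu(r,c)=1/\rho.$$
Let $\theta=1.3247\ldots$ be the real root of $\theta^3=\theta+1$.

**Theorem 4.1. (Main Result 3)** *Let $r>1$ and, without loss of generality, $0<c\le1/2$.*

(i) *Each of $A_n^{1/n}$, $B_n^{1/n}$ and $U_n^{1/n}$ converges to $\mu(r,c)$.*

(ii) *If $cr^2-r+1\le0$, then $\mu=16/3$. Otherwise $\mu\ge\theta^6=5.4043\ldots$.*

(iii) *For every irrational $c$, we have $\lim_{r\downarrow1}\mu(r,c)=\theta^6$. So the gap in (ii) cannot be widened.*

(iv) *We have $\mu\le27/4$, with equality iff $r\ge r^{**}$.*

(v) *Along the curve $r=r^*$, that is, for $c=1-1/r$ and $1<r\le2$, the constant $\mu$ is strictly increasing in $r$.*

The proof is in Section S3. By (iv), the PICDs with $r<r^{**}$ form an exponentially small fraction of the CCCDs. By (v), the family has a continuum of different growth constants. By (ii), the growth constant jumps across the curve $cr^2-r+1=0$.

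**Example.** Take $c=(3-\sqrt5)/2$ and $r=r^*=(1+\sqrt5)/2$. Then $a=0$ and $Tb=c$. The series $u$ takes values $p$, $q$ and $s$ on $(0,c)$, $[c,b)$ and $[b,1)$, where
$$p=\frac t{(1-p)(1-q)},\qquad q=\frac s{1-p}.$$
Thus $p(1-s-p)=s(1-s)$, and a real solution requires $s\le1/5$. At $s=1/5$ we have $t=4/25$, $p=2/5$ and $q=1/3$. Hence $\mu=25/4$. □

## 5 The Threshold $r=r^*$ for the Generating Function

A series is *D-finite* if it satisfies a nontrivial linear differential equation with polynomial coefficients. Every algebraic series is D-finite.

**Theorem 5.1. (Main Result 4)** *Let $A(t)$ be the generating function of marked PICDs, with $r>1$ and $0<c<1$.*

(i) *If $\operatorname{Orb}(a)$ and $\operatorname{Orb}(b)$ are finite, then $A(t)$ is algebraic.*

(ii) *For Lebesgue-almost every $(r,c)$ with $r>r^*$, $A(t)$ is algebraic.*

(iii) *For all but countably many $(r,c)$ with $r=r^*$, $A(t)$ is not D-finite.*

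(iv) *For Lebesgue-almost every $(r,c)$ with $r<r^*$, $A(t)$ is not D-finite.*

The proof is in Section S4. The threshold agrees with that of the domination number for a common reason. Exactly when $r>r^*$, there is an open interval of points whose proximity region is all of $I$. A large uniform sample meets this interval, which makes the domination number 1. For typical parameters, the orbits of $a$ and $b$ either start outside $I$ or end in this interval, which makes the system (1) finite.

## 6 The Number of PICDs in Multiple Intervals

With $m\ge1$ fixed reference points, the PICD is a disjoint union over $m-1$ bounded intervals and two end intervals. After translation and reflection, an end interval is $(0,\infty)$ with $N(x)=(0,rx)$. We record the marked PICD of each bounded interval and the ordered PICD of each end interval.

**Corollary 6.1.** *These records, for generic configurations, have generating function $C(t)^2A(t)^{m-1}$. For $m\ge2$ their growth constant is $\mu(r,c)$.*

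**Proof:** A configuration in an end interval can be scaled into $I$. Proposition 3.1 with $\Omega=I$ and $Sx=rx$ gives $1/(1-s)=C(t)$. The intervals are filled independently, so the generating functions multiply. The last claim follows because $\mu>4$. ∎

For $m=1$ this recovers a case of the formula of Deshpande et al. (2022).

## 7 Discussion and Conclusions

Varying the expansion and centrality parameters never produces a digraph outside the CCCD family. For $r\ge r^{**}$ the parameters affect only the probabilities of the digraphs. For $1<r<r^{**}$ they select an exponentially smaller subfamily, whose size is determined by the backward trees and periodic orbits of the endpoint map.

Several questions are not settled here. We have not proved the converse of Theorem 5.1(i), nor found the subexponential factor in $A_n$ for general parameters. Our proof that $B_n=\binom{3n-2}{n-1}$ for CCCDs is not bijective. Finally, the method uses the fact that a proximity region has a single free endpoint, so proximity catch digraphs in higher dimensions would need a different argument.

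# SUPPLEMENTARY MATERIALS

## S1 Proof of Proposition 3.1

**The cluster expansion.** Regard $\Omega$ as a graph with edges $\{x,Sx\}$. Let $f(x,y)=-1$ if $x$ and $y$ are equal or adjacent, and $f(x,y)=0$ otherwise. Let $e(x)=0$ if $Sx=x$, and $e(x)=1$ otherwise. For semilinear $V\subseteq\Omega$,
$$n!\,\chi(\operatorname{Ind}_n(V))=\int_{V^n}\prod_ie(x_i)\prod_{i<j}\big(1+f(x_i,x_j)\big)\,d\chi .$$
Expand the second product as a sum over graphs on $\{1,\dots,n\}$. The integral for a graph factors over its components, so the exponential formula gives
$$\log Z(V)=\sum_{n\ge1}\frac{(-t)^n}{n!}\int_{V^n}\varphi_n\,d\chi,\qquad\varphi_n=\prod_ie(x_i)\sum_{\mathsf g\text{ connected}}\ \prod_{ij\in\mathsf g}f(x_i,x_j).\tag{S1}$$

The function $\varphi_n$ vanishes unless $\{x_1,\dots,x_n\}$ is connected. We call such a tuple a *cluster*. For finite $V$, the integrals are sums and $Z(V)$ is the independence polynomial of $V$ at $-t$.

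Fix $\nu$ and work modulo $t^{\nu+1}$, so that clusters have at most $\nu$ entries. The set $P$ of periodic points of period at most $\nu$ is finite, because no branch of an iterate of $S$ has slope 1. We split (S1) for $V=\Omega$ according to whether a cluster meets $P$.

**Clusters that avoid $P$.** Such a cluster contains no cycle of $S$. It therefore has a unique *root* $x$, of which all its other points are iterated preimages within the cluster.

For $x\notin P$, the set $V_x=\bigcup_{k<\nu}S^{-k}x$ is a finite induced tree disjoint from $P$. The clusters with root $x$ are exactly the clusters in $V_x$ that contain $x$. By (S1), their total contribution is $\log\big(Z(V_x)/Z(V_x\setminus\{x\})\big)$.

Split the independent sets according to whether they contain $x$, and factor over subtrees. Induction on the depth gives
$$Z(V_x)/Z(V_x\setminus\{x\})=1-u_\nu(x)\equiv1-u(x).$$
The root map is semilinear with finite fibers. By Fubini's theorem, these clusters contribute $\int_{\Omega\setminus P}\log(1-u)\,d\chi$.

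**Clusters that meet $P$.** Distinct periodic orbits lie in distinct components of the graph. So such a cluster meets exactly one orbit $\omega=\{x_1,\dots,x_p\}$, where $Sx_{i-1}=x_i$ cyclically. The cluster lies in the finite set $V_\omega$ obtained by attaching to $\omega$ the trees $V_y$ for $y\in S^{-1}\omega\setminus\omega$. The clusters meeting $\omega$ contribute $\log\big(Z(V_\omega)/Z(V_\omega\setminus\omega)\big)$.

Summing over the attached trees, this ratio is the independence polynomial of the cycle with weight $-t_i$ at $x_i$, where
$$t_i=t\prod_{y\in S^{-1}x_i\setminus\omega}\frac1{1-u(y)}=u(x_i)\big(1-u(x_{i-1})\big).$$
It equals $\operatorname{tr}(M_p\cdots M_1)$, also for $p=1,2$, where
$$M_i=\begin{pmatrix}1&1\\-t_i&0\end{pmatrix},\qquad M_i\binom1{-u(x_{i-1})}=\big(1-u(x_{i-1})\big)\binom1{-u(x_i)}.$$

One eigenvalue of the product is thus $\prod_i(1-u(x_i))$. The determinant is $\prod_it_i$, so the other eigenvalue is $\prod_iu(x_i)$. The contribution of $\omega$ is therefore
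$$\sum_{x\in\omega}\log(1-u(x))+\log(1+w_\omega).$$
The first terms complete the integral over $\Omega\setminus P$ to the integral over $\Omega$. Orbits longer than $\nu$ have $w_\omega\equiv0$. Since $\nu$ is arbitrary, the result follows. ∎

## S2 Proof of Theorem 3.3

**Part (i).** Let $r\ge r^{**}$ and $W=1+w=1/(1-u)$. Every word in $g_0,g_1$ applies on all of $I$. The fixed point of a nonempty word lies in $I$ unless the word uses only one letter. Hence the periodic orbits correspond to the primitive binary necklaces other than $0$ and $1$.

The product of $1-z^{\text{length}}$ over all primitive binary necklaces is $1-2z$. Using $1+z=(1-z^2)/(1-z)$, we obtain
$$\Pi:=\prod_\omega(1+w_\omega)=\frac{1-2w^2}{(1-2w)W^2}.$$
Theorem 3.2 gives $A(t)=W^2\Pi$.

In this range $N(x)=(rx+1-r,\,rx)\cap I$ on both sides of $c$. So the ordered PICDs correspond bijectively to the regions cut out of the simplex $0<x_1<\dots<x_n<1$ by the hyperplanes $x_j=rx_i$ and $x_j=rx_i+1-r$. These regions are convex, and their union is $\operatorname{Ind}_n(I)$. Since $\chi(I)=-1$, Proposition 3.1 gives
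$$\sum_nB_nt^n=W\Pi=1+\frac{tW^2}{1-2w}.\tag{S2}$$
For $W=1+tW^3$ we have (Graham et al., 1994, Section 5.4)
$$[t^n]W^j=\frac j{3n+j}\binom{3n+j}n,\qquad[t^n]\frac{W^{j+1}}{1-2w}=\binom{3n+j}n.\tag{S3}$$
This proves (i).

**Lemma S1.** *Let $D$ be an ordered PICD for any $(r,c)$, with $k$ dominating vertices. Let $h_1<\dots<h_k$ be points of $H=(1/3,2/3)$ other than $1/2$. Then $D$ has a generic realization for the parameters $(3,1/2)$ with its dominating vertices at $h_1,\dots,h_k$.*

**Proof:** Take a realization for $(r,c)$. Let $\Gamma$ be the convex hull of $c$, the dominating sample points, and all points that $T$ sends out of $I$. This is a compact subinterval of $I$, possibly a single point. Since $T$ increases on each side of $c$, every sample point in $\Gamma$ is dominating.

Let $\phi:\Gamma\to H$ be strictly increasing and send the dominating points to $h_1,\dots,h_k$. By contraction, it has a unique extension $\phi:I\to[0,1]$ such that
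$$\phi(x)=\phi(Tx)/3\ \text{ left of }\Gamma,\qquad\phi(x)=\big(2+\phi(Tx)\big)/3\ \text{ right of }\Gamma.$$
No orbit stays forever on one side of $\Gamma$, so $0<\phi<1$. Thus $\phi<1/3$ to the left of $\Gamma$, and $\phi>2/3$ to its right.

Given $x<y$, apply $T$ as long as both points lie on the same side of $\Gamma$. This process stops, because each step multiplies their distance by $r$. At that moment their $\phi$-values are strictly ordered, and pulling back gives $\phi(x)<\phi(y)$.

So $\phi$ is strictly increasing, and outside $\Gamma$ it intertwines $T$ with the endpoint map for $(3,1/2)$. It therefore preserves the arcs out of non-dominating vertices. Points of $H$ have proximity region $I$, so the dominating vertices remain dominating. ∎

**Comparison of the families.** By Lemma S1, every family is contained in the family for $(3,1/2)$. By (i), all families with $r\ge r^{**}$ have the same size, so they all equal this one. The CCCD family is among them, which proves the first two assertions of the theorem.

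**Part (ii).** Work at $(3,1/2)$, and let $B^{(k)}(t)$ count the ordered PICDs with $k$ dominating vertices. Delete $q$ points of $H$ from $I$ to obtain $\Omega_q$. These points are not preimages of points of $I$, so $u$ and the periodic orbits are unchanged. Hence $Z(\Omega_q)=(1-u)^{-q-1}\Pi$.

Consider the convex region of an ordered PICD with $k$ dominating vertices. Throughout this region, each non-dominating vertex stays on a fixed side of $H$. By Lemma S1, the dominating vertices can be distributed in order among the $q+1$ components of $\Omega_q$ in every possible way. So the deletion cuts the region into $\binom{k+q}k$ open convex polytopes, and
$$\sum_k\binom{k+q}kB^{(k)}(t)=\sum_k\binom{k+q}ku^k\,\Pi\qquad(q=0,1,2,\dots).$$

Each coefficient involves finitely many $k$, and the polynomials $\binom{k+q}k$ in $q$ are linearly independent. Thus $B^{(k)}=u^k\Pi$. Finally, $\Pi=1+t^2(2W^5-W^4)/(1-2w)$, so (S3) gives
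$$[t^n]\Pi=2\binom{3n-2}{n-2}-\binom{3n-3}{n-2}=\frac{2(n-1)^2}{n(3n-2)}\binom{3n-2}{n-1}.$$

**Part (iii).** Work at $(2,1/2)$. By Lemma 2.1, $U_n=(B_n+\sigma_n)/2$, where $\sigma_n$ counts the ordered CCCDs equal to their mirror images. The region of such a digraph is convex and invariant under reflection, so it contains a symmetric configuration. Thus $\sigma_n$ is the number of regions that meet the space of symmetric configurations.

A symmetric configuration consists of $\ell$ points of $(0,1/2)$, their reflections, and the point $1/2$ if $n$ is odd. Let $Sx=\min(2x,1-2x)$. Take $\Omega=(0,1/2)$ for $j=1$, and $\Omega=(0,1/2)\setminus\{1/4\}$ for $j=2$. The configuration avoids all the hyperplanes iff its first $\ell$ points lie in $\operatorname{Ind}_\ell(\Omega)$. Hence $\sigma_n=[t^\ell]Z(\Omega)$.

Every point of $\Omega$ has two $S$-preimages, and $\chi(\Omega)=-j$. The periodic orbits of this tent map in $\Omega$ correspond to all primitive binary necklaces except $0$. Therefore $Z(\Omega)=W^{j+1}\Pi$. Equations (S2) and (S3) give the exact formula, and Stirling's formula gives the asymptotics. ∎

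## S3 Proof of Theorem 4.1

For real $t>0$, let $\Phi_t$ act on $[0,\infty]$-valued functions, with $1/(1-F)=\infty$ where $F\ge1$. This operator is monotone. The function $u(\cdot\,;t)$ is a fixed point, and it is the increasing limit of $\Phi_t^k0$. Consequently,
$$0\le F\le1\ \text{ and }\ \Phi_t^kF\le F\text{ for some }k\ge1\quad\Longrightarrow\quad t\le\rho.\tag{S4}$$
Taking $F=1/3$ gives $\rho\ge4/27$. By monotone convergence $u(x;\rho)\le1$, and hence $u(x;t)\le t/\rho$ for $t\le\rho$.

**Part (i), upper bound.** By Lemma 2.1 it suffices to treat $A_n$. Let $L=-\log(1-u)$ and fix $\tau<\rho$. The coefficients of $L$ are nonnegative, and $L(x;\tau)$ is bounded in $x$. So $[t^n]L(x)\le C_0\tau^{-n}$ for all $x$, with a constant $C_0$.

By Lemma 2.2(i), the $n$th coefficient of $\int L\,d\chi$ is $O(n\tau^{-n})$. The exponential factor in Proposition 3.1 is therefore analytic for $|t|<\rho$.

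Differentiating (1) with respect to $t$ gives
$$tL'(x)=w(x)\Big(1+\sum_{y\in T^{-1}x}tL'(y)\Big).$$
Iterating, $tL'(x)$ is the sum, over all finite paths starting at the root of the backward tree at $x$, of the product of $w$ along the path.

Choose a point $x$ on each periodic orbit $\omega$. Then $w_\omega$ is one of these products, for a word of length $|\omega|-1$. A given word arises from at most two orbits, since one more letter determines the contraction that fixes $x$. For a given word, the coefficient of $t^n$ in the product depends only on which piece in Lemma 2.2(i) contains $x$. Hence
$$[t^n]\sum_\omega w_\omega\le2(4n+3)\,n\,C_0\tau^{-n}.$$
So $\prod_\omega(1+w_\omega)$ also converges for $|t|<\rho$, and $\limsup A_n^{1/n}\le1/\rho$.

**Part (i), lower bound.** Let $\tau>\rho$, and choose $x,k$ with $u_k(x;\tau)>1$. Words have open domains, so this inequality persists near $x$. We may thus assume that $x\ne c$ and that $x$ is not periodic.

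Let $V=\bigcup_{i<k}T^{-i}x$, and take a small open interval $Q\ni x$. Its images $Q_y$, $y\in V$, under the corresponding words are pairwise disjoint, avoid $c$, and avoid $T(Q)$. On $\Omega=\bigcup_yQ_y$ the restricted map has no periodic orbits. Its series $u$ is constant on each $Q_y$ and equals $u_k(x)$ on $Q$. By Proposition 3.1, coefficientwise,
$$Z(\Omega)\ge\frac1{1-u_k(x)}=:\sum_nq_nt^n.$$

Classifying configurations by their marked PICD and by the number of points in each $Q_y$ splits $\operatorname{Ind}_n(\Omega)$ into open convex polytopes. Hence $q_n\le(n+1)^{|V|}A_n$.

The sequence $q_n$ counts weighted compositions of $n$, so $q_{n+n'}\ge q_nq_{n'}$, and $q_1=1$. By Fekete's lemma $q_n^{1/n}$ converges. Its limit is at least $1/\tau$, since the series diverges at $\tau$. Letting $\tau\downarrow\rho$ proves (i).

**Part (ii).** The series $v$ converges exactly for $t\le3/16$, where $v\le1/2$. By Lemma 2.2, $\rho\le3/16$, with equality if $cr^2-r+1\le0$.

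Suppose instead that $K\ne\emptyset$. For every $k$ there is an $x\in K$ with $Tx,\dots,T^kx\in J$. If $a<0$, take $x$ close to 0. If $a\ge0$, then $T$ maps $J\setminus\{c\}$ into $J$, and any $x\in K$ whose orbit avoids $c$ will do.

Take $t=\rho$, and put $h(z)=s/(1-z)$. By Lemma 2.2,
$$u(x)\ge\frac t{(1-v)^2},\qquad u(T^{i+1}x)\ge h\big(u(T^ix)\big)\quad(0\le i<k).$$
The fixed points of $h$ are $v$ and $1-v$, and the iterates of any $z>1-v$ eventually exceed 1. Since $u\le1$ and $k$ is arbitrary, we must have $t\le(1-v)^3$.

The function $t-(1-v(t))^3$ increases strictly from $-1$ to $1/16$ on $[0,3/16]$. With $y=1-v$ we have $t=y(1-y)(1-y+y^2)$, so this function vanishes when $y^3=(1-y)^2$. That gives $y=\theta^{-2}$ and $t=\theta^{-6}$. Hence $\rho\le\theta^{-6}$.

**Part (iii).** Fix $0<t<\theta^{-6}$, and choose $z_0$ with
$$v<t/(1-v)^2<z_0<1-v.$$
The numbers $z_i=h^i(z_0)$ decrease to $v$. Choose $M$ with $t/(1-z_M)^2\le z_0$.

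Let $1<r<r^*$. For $x\in J\setminus\{c\}$ we have $|x-c|<r-1$, and $(Tx-x)/(r-1)$ is either $x$ or $x-1$. Also, $K$ has length $(r-1)^2$. So if $x$ and $T^jx$ both lie in $K$, then
$$\operatorname{dist}(jc,\mathbb Z)<(j+1)(r-1).$$
For irrational $c$ and $r$ close to 1, this is impossible for $1\le j\le M$.

For $x\in J$, let $d(x)\in\{0,1,\dots,\infty\}$ be the least $d$ with $x\in T^d(K)$. Define $F(x)=z_{\min(d(x),M)}$ on $J$, and $F=s$ outside $J$. We check that $\Phi_tF\le F$.

- Outside $J$ there is equality.
- If $x\in K$, both preimages have $d\ge M$, so $\Phi_tF(x)=t/(1-z_M)^2\le z_0$.
- If $x\in J\setminus K$, its only preimage $y$ in $J$ satisfies $d(x)=d(y)+1$. So $\Phi_tF(x)=z_{\min(d(x),M+1)}\le F(x)$.

By (S4), $\rho\ge t$ for all $r$ close to 1. Together with (ii), this proves (iii).

**Part (iv).** We have seen that $\mu\le27/4$, and Theorem 3.3 gives equality for $r\ge r^{**}$.

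If $r<r^{**}$, then $b<1$. Choose $k$ with $1-r^{1-k}\ge b$. The word $g_0g_1^{k-1}$ then applies nowhere, so every backward tree is incomplete by depth $k$. It follows that $\Phi_{4/27}^k(1/3)<1/3$ everywhere. There are only finitely many trees of depth $k$, so the inequality persists for some $t>4/27$. Now apply (S4).

**Part (v).** Let $c=1-1/r$. In the coordinate $\xi=x/(r-1)$, the branches are
$$g_0\xi=\xi/r\quad(\xi<1),\qquad g_1\xi=(\xi+1)/r.$$
Use these formulas for all $\xi>0$. This adds only rays, so it does not change $\rho$.

Let $r<r'\le2$, let $t$ be the value of $\rho$ for $r'$, and let $F=u(\cdot\,;t)$ for $r'$. Increasing the parameter or decreasing $\xi$ keeps an applicable word applicable and decreases its value. Thus $F$ is nonincreasing. For $\xi<1$ we have $1\ge F(\xi)\ge t/(1-F(\xi/r'))$. With monotonicity, this gives $t\le F\le1-t$ everywhere.

Next we find a word that applies at every $\xi<1$ for $r'$ and at no $\xi$ for $r$. Truncate the greedy base-$r'$ expansion of a number in $(r/r',1)$. This gives digits $d_1,\dots,d_j\in\{0,1\}$ with
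$$\sum_{i\le j}d_i(r')^{-i}>r/r',\qquad\sum_{l<i\le j}d_i(r')^{l-i}<1\quad(0\le l<j).$$
For large $k$, the word $g_0g_{d_1}\cdots g_{d_j}g_0^{k-j-1}$, read as a composition, applies at every $\xi<1$ for $r'$. For $r$, its value before the last step would be at least $\sum_id_ir^{-i}>1$, so it never applies.

For $\xi<1$, compute $\Phi_t^kF(\xi)$ on the two trees of depth $k$. For $r'$ the result is $F(\xi)$. For $r$ the tree is a proper subtree, and its leaf values are no larger. A missing child lowers the value at its parent by at least $t^2$. A deficit $\delta$ at a vertex gives a deficit of at least $t\delta$ at its parent. So, for the parameter $r$,
$$\Phi_t^kF\le F-t^{k+1}\quad\text{on }(0,1),$$
and all intermediate values are at most $1-t$.

On $[1,\infty)$, where $F=s$, raise $F$ by a small constant to obtain $\tilde F$. We have $t/(1-z)<z$ for $s<z<1-s$. With uniform continuity, this gives $\Phi_t^k\tilde F\le\tilde F-\delta$ everywhere, for some $\delta>0$. Hence (S4) holds for the parameter $r$ with a slightly larger $t$, and the growth constant for $r$ is strictly smaller than that for $r'$. ∎

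## S4 Proof of Theorem 5.1

**Part (i).** The set $E=\bigcup_nE_n$ is finite. By Lemma 2.2(i), $u$ takes finitely many values. By (1), they solve a polynomial system whose Jacobian at the origin is the identity, so they are algebraic. It remains to treat the product over periodic orbits.

An inverse branch defined on a component $Q$ of $I\setminus E$ maps it into a single component, since $T(E\setminus\{c\})\cap I\subseteq E$. These inclusions define a finite digraph on the components. A closed walk at $Q$ gives an affine contraction of $\overline Q$ into itself.

Periodic orbits outside $E$ correspond bijectively to the primitive closed walks, up to rotation, whose contraction has its fixed point in $Q$. Only finitely many periodic orbits meet $E$. Also, only finitely many primitive walks fix an endpoint of a component. Indeed, under $T$, the points of $Q$ near that endpoint retrace the walk for arbitrarily long, so the component and the endpoint determine the walk.

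Give each arc leaving $Q$ the weight $w(Q)$. Let $M_1$ be the weighted adjacency matrix, and let $M_2$ be its entrywise square. The product of $1-\text{weight}$ over primitive closed walks, up to rotation, is $\det(\mathrm{Id}-M_1)$. This is the weighted form of the identity of Bowen and Lanford (1970). Thus, up to finitely many algebraic factors,
$$\prod_\omega(1+w_\omega)\quad\text{equals}\quad\frac{\det(\mathrm{Id}-M_2)}{\det(\mathrm{Id}-M_1)}.$$
Theorem 3.2 completes the proof.

**Part (ii).** By symmetry, take $c\le1/2$. Then $r>r^*$ means $c<1-1/r$, so $a<0$ and $\operatorname{Orb}(a)$ is empty.

Suppose $\operatorname{Orb}(b)$ is infinite. Then it stays in $(0,b]$ and avoids $(c,1-1/r)$. In the coordinate $\xi=x/(r-1)$, it is a non-dense orbit of $\xi\mapsto r\xi\bmod1$, starting at $rc/(r-1)\in(0,1)$.

For every $r>1$, this map has an ergodic invariant probability measure equivalent to Lebesgue measure (Rényi, 1957). So almost every orbit is dense, and for each $r$ the exceptional values of $c$ form a null set. Apply Fubini's theorem and (i).

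**Part (iii).** There are only countably many D-finite series with rational coefficients, since each is determined by a polynomial recurrence over $\mathbb Q$ and finitely many initial terms. By Theorem 4.1(v), each such series occurs at most twice on the curve $r=r^*$.

**Part (iv).** By the same countability, it suffices to show that each level set of $(r,c)\mapsto A(t)$ is null in the region $1<r<r^*$. Fix a point of this region. We construct a sector at this point in which the family of marked PICDs is strictly larger.

*Step 1: the kneading identity.* Let $I_0$ be the set of points whose orbits avoid $c$. Its complement in $I$ is countable. For $x\in I_0$ and $|z|<1$, put
$$d_i(x)=\mathbf 1\{T^ix>c\},\qquad\Psi(x,z)=(1-z)\sum_{i\ge0}d_i(x)z^i.$$
Then $\Psi(x,1/r)=x$. Each $d_i$ is a step function, so we may define $\Delta(z)=\Psi(c^+,z)-\Psi(c^-,z)$. It satisfies $\Delta(1/r)=0$.

At a point of $T^{-k}c$, the jump of $\Psi$ is $z^k\Delta(z)$. Moreover, $\Psi(0^+,z)=0$ and $\Psi(1^-,z)=1$. Summing the jumps coefficientwise gives
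$$\Delta(z)\sum_{k\ge0}\kappa_kz^k=1,\qquad\kappa_k=|T^{-k}c|.$$

For a piecewise $C^2$ interval map with finitely many branches and $\inf|T'|>1$, the inequality of Lasota and Yorke (1973) shows that the images of Lebesgue measure under $T^k$ have densities of uniformly bounded variation. In particular, these densities are uniformly bounded almost everywhere. Here the density is $r^{-k}|T^{-k}x|$, and $|T^{-k}x|\ge\kappa_k$ near $c$. So $\kappa_k\le C_0r^k$ for a constant $C_0$.

It follows that $\Delta(z)\ge(1-rz)/C_0$ for $0<z<1/r$. Therefore $\Delta'(1/r)<0$.

*Step 2: inclusion of the families.* The function $G(x)=\partial_z\Psi(x,1/r)$ is bounded and has one-sided limits. By Step 1, $G(c^+)<G(c^-)$. Fix a nondegenerate compact interval $\Lambda\subset(G(c^+),G(c^-))$. For $\lambda\in\Lambda$ and small $\varepsilon>0$, set
$$1/r'=1/r-\varepsilon,\qquad c'=c-\lambda\varepsilon,\qquad\phi(x)=\Psi(x,1/r').$$
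The new parameters remain in the region under consideration. Uniformly in $x\in I_0$ and $\lambda\in\Lambda$,
$$\phi(x)-c'=x-c+\varepsilon\big(\lambda-G(x)\big)+O(\varepsilon^2).$$

Near $c$, the quantity $\lambda-G(x)$ has the sign of $x-c$ and is bounded away from 0. Away from $c$, the term $x-c$ dominates. So there is an $\varepsilon_0>0$ such that, for all $\varepsilon<\varepsilon_0$ and $\lambda\in\Lambda$, the sign of $\phi(x)-c'$ is that of $x-c$.

Let $T'$ be the endpoint map for $(r',c')$. Since $\phi(Tx)=r'\phi(x)-(r'-1)d_0(x)$, we get $\phi\circ T=T'\circ\phi$. No digit sequence is constant, so $\phi(I_0)\subset I$. Two points $x<y$ are eventually separated by $c$, and their images are then separated in the same order by $c'$. Hence $\phi$ is strictly increasing.

Every marked PICD for $(r,c)$ has a realization in the dense set $I_0$. The map $\phi$ carries it to a realization for $(r',c')$.

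*Step 3: the inclusion is strict.* The map $T$ has at most $1+\sum_{i<k}\kappa_i=O(r^k)$ digit strings of length $k$. The map $T'$ has at least $(r')^k$, since each string occupies an interval of length at most $(r')^{-k}$. So some string $d_0\dots d_{k-1}$ occurs for $T'$ but not for $T$.

Take a $T'$-orbit segment $y_0,\dots,y_{k-1}$ of distinct points with this string. Form a generic configuration by slightly perturbing the points $y_i\pm\delta$, for small $\delta$. Call the resulting points $p_i^\pm$. Their marked PICD records that $p_i^-$ and $p_i^+$ both lie on side $d_i$ of the center, and that
$$T'p_i^-<p_{i+1}^-<p_{i+1}^+<T'p_i^+\qquad(0\le i<k-1).$$

In a realization for $(r,c)$, the image under $T$ of each interval $[p_i^-,p_i^+]$ would cover the next one. Pulling back would give an interval of points with digits $d_0\dots d_{k-1}$, a contradiction. Hence $A_{2k}(r',c')>A_{2k}(r,c)$.

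*Step 4: conclusion.* A generic configuration keeps its marked PICD under small changes of the parameters. So each $A_n$ is lower semicontinuous, and the level sets of $A(t)$ are Borel.

By Steps 2 and 3, in the coordinates $(1/r,c)$, every point of a level set is a vertex of an open triangle disjoint from that level set. The level set therefore contains no density point of itself, and by Lebesgue's density theorem it is null. ∎
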